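# Observability by dissipation for port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear first order port-Hamiltonian systems describe networks of strings, beams and transmission lines. In [1] such a system with $n$ components is observed through $n$ boundary measurements, and internal dissipation appears as an obstacle to exact observability. We ask whether dissipation can instead take the place of measurements. We consider smoothly diagonalizable systems in which any two wave speeds are identical or differ almost everywhere. Such a system can be made exactly observable by an internal damping, possibly space dependent, if and only if its boundary matrices satisfy two elementary conditions. In particular, if the system generates a group, then one suitable scalar measurement is enough, and the minimal observation time is the sum of the travel times. We also show that every finite tree of strings becomes exactly observable from one clamped end under a suitable, arbitrarily small viscous damping.

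## I. Introduction

The subject of this paper is the effect of the term $G_0$ on the exact observability of the port-Hamiltonian system

$$
\begin{aligned}
\frac{\partial x}{\partial t}(\zeta,t)&=\Big(P_1\frac{\partial}{\partial\zeta}+G_0(\zeta)\Big)\big(\mathcal H(\zeta)x(\zeta,t)\big),\qquad x(\zeta,0)=x_0(\zeta),\\
0&=W_B\begin{bmatrix}(\mathcal Hx)(1,t)\\(\mathcal Hx)(0,t)\end{bmatrix},\qquad
y(t)=W_C\begin{bmatrix}(\mathcal Hx)(1,t)\\(\mathcal Hx)(0,t)\end{bmatrix}.
\end{aligned}\tag{1}
$$

Here $\zeta\in[0,1]$, $t\ge0$, $x(\zeta,t)\in\mathbb C^n$ and $y(t)\in\mathbb C^p$. The assumptions are listed in Section III, and the general theory can be found in [3].

For $p=n$ measurements that complement the boundary conditions, Jacob and Kaiser [2] prove, in dual form, that contractive systems with skew-adjoint $G_0$ are exactly observable. Jacob and Zwart [1] allow internal dissipation, that is, $\operatorname{Re}G_0\neq0$. They establish the Hautus test under stability assumptions, and they give a finite-dimensional example in which dissipation destroys observability. We ask the opposite question.

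*If there are too few measurements to observe the undamped system exactly, when can internal dissipation make up for them?*

For the class of Section III, Theorem 3.1 answers this by two conditions on the boundary matrices. Theorem 3.2 shows that, under these conditions and for distinct speeds, a typical strong damping works. Weak damping need not work, see Example 3.1.

Theorem 3.3 treats networks of strings, where we admit only viscous damping. Without damping and with clamped ends, exact boundary observability requires that the network is a tree and that all ends but at most one are observed, see [4, Section 2.4] and [5]. With a suitable damping one clamped end suffices for every tree. It also suffices for networks with cycles, provided no undamped eigenfunction is invisible at that end.

The closest earlier work is by Chitour, Fueyo, Mazanti and Sigalotti [6]. For diagonal systems with a *given* diagonal zero order term, they obtain frequency domain criteria for approximate controllability and for exact controllability in $L^1$. They also bound the control time by the sum of the travel times. Our Lemma 4.4 is a variant of their sufficient condition. Our contribution is to determine when damping can enforce such a condition.

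Lower order terms are also known to produce observability by coupling an unobserved wave to an observed wave of the same speed [7]. The mechanism here needs no such coupling. Waves hide from a sensor by destructive interference, and unequal attenuation prevents them from cancelling.

## II. Background on exact observability

Let $A$ generate a $C_0$-semigroup $(T(t))_{t\ge0}$ on a Hilbert space $X$, and let $C:\mathbf D(A)\to\mathbb C^p$ be bounded in the graph norm. We call $C$ *admissible* if, for every $t_0>0$, the map $x_0\mapsto CT(\cdot)x_0$ extends to a bounded operator $\Psi_{t_0}:X\to L^2(0,t_0;\mathbb C^p)$. The system is *exactly observable in time $t_0$* if $\Psi_{t_0}$ is bounded below. It is *exactly observable in finite time* if this holds for some $t_0$.

We need three standard facts. The third is the compactness-uniqueness argument, see [8].

**Proposition 2.1.** *Let $\Psi^0$ be a bounded operator and $\mathcal K$ a compact operator from $X$ to a Hilbert space.*

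1. *If $\Psi^0x_k\to0$ for a weakly null sequence of unit vectors, then $\Psi^0+\mathcal K$ is not bounded below. This applies in particular if $\dim\ker\Psi^0=\infty$.*
2. *Let $\Psi^0$ be bounded below, and let $\mathcal K(\varepsilon)$ be an entire family of compact operators that vanishes at some point. Then $\Psi^0+\mathcal K(\varepsilon)$ is bounded below for all $\varepsilon$ outside a discrete subset of $\mathbb C$.*
3. *Let $\Psi_{t_1}=\Psi^0+\mathcal K$ with $\Psi^0$ bounded below. If $\ker C$ contains no eigenvector of $A$, then the system is exactly observable in every time $t_0>t_1$.*

*Proof.* Part 1 holds because $\mathcal Kx_k\to0$. For part 2, take a bounded left inverse $B$ of $\Psi^0$ and apply the analytic Fredholm theorem to $I+B\mathcal K(\varepsilon)$.

In part 3 we have $\|x\|\le c(\|\Psi_tx\|+\|\mathcal Kx\|)$ for $t\ge t_1$. Hence $\Psi_t$ has closed range and a finite-dimensional kernel, which decreases with $t$. Choose $t_1<t_2<t_3<t_0$ with $\ker\Psi_{t_2}=\ker\Psi_{t_3}$. This space is invariant under $T(t)$ for $t\le t_3-t_2$, and thus for all $t$. If it were nonzero, it would contain an eigenvector of $A$ with zero output. So $\Psi_{t_0}$ is injective. ∎

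## III. Problem statement and main results

In (1), the matrix $P_1$ is Hermitian and invertible, $\mathcal H(\zeta)$ is positive definite, and $G_0:[0,1]\to\mathbb C^{n\times n}$ is continuous. Further, $W_B\in\mathbb C^{n\times2n}$ has rank $n$, and $W_C\in\mathbb C^{p\times2n}$. The state space is $X=L^2(0,1;\mathbb C^n)$ with $\|x\|^2=\int_0^1x^*\mathcal Hx\,d\zeta$.

We make three standing assumptions, of which the first two are those of [1].

- We have $P_1\mathcal H=S^{-1}\Delta S$ with $\Delta=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, where $S$, $S^{-1}$ and $\Delta$ are continuously differentiable on $[0,1]$.
- The operator $A=(P_1\frac{d}{d\zeta}+G_0)\mathcal H$, defined for those $x$ with $\mathcal Hx\in H^1$ that satisfy the boundary condition, generates a $C_0$-semigroup. This property does not depend on $G_0$.
- Any two of the speeds $\lambda_j$ are identical or differ almost everywhere.

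The third assumption holds, for instance, if $\mathcal H$ is constant.

Indices with identical speeds form a *class*. Block diagonal matrices are understood with respect to the classes. For a matrix $M$ we write $M_{\rm bd}$ for its block diagonal part, and $M_{\rm od}=M-M_{\rm bd}$.

By Lemma 4.1 below, we may choose $S$ such that $\mathcal H=S^*S$ and $v=Sx$ satisfies

$$
\partial_tv=\Delta\,\partial_\zeta v+Mv,\qquad M=\tfrac12\Delta'+M^0+\Gamma,\qquad \Gamma=SG_0S^*. \tag{2}
$$

Here $M^0$ is continuous and independent of $G_0$, and $M^0_{\rm bd}=0$. If $\mathcal H$ is constant, we take $S$ constant, and then $M=\Gamma$.

The speeds are real and do not vanish. The wave $v_j$ enters at $\zeta=1$ and leaves at $\zeta=0$ if $\lambda_j>0$, and conversely if $\lambda_j<0$. We denote its incoming value by $u_j$ and its outgoing value by $w_j$. The travel times and their sum are

$$
\tau_j=\int_0^1\frac{d\zeta}{|\lambda_j(\zeta)|},\qquad \tau_*=\tau_1+\dots+\tau_n .
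$$

By [9, Theorem 1.5], $A$ is a generator if and only if the boundary condition can be solved for $u$. So the second line of (1) reads

$$
u=Kw,\qquad y=Lw,
$$

where $K\in\mathbb C^{n\times n}$ and $L\in\mathbb C^{p\times n}$ do not depend on $G_0$. For $J\subset\{1,\dots,n\}$, let $\mathbb C^J$ be the space of vectors supported in $J$.

Our first main result characterizes the outputs that damping can make exactly observable.

**Theorem 3.1.** *Under the standing assumptions the following are equivalent.*

1. *For some continuous $G_0$, the system (1) is exactly observable in finite time.*
2. *For some continuous, Hermitian and negative definite $G_0$, which is constant if $\mathcal H$ is constant, the system (1) is exactly observable in time $\tau_*$.*
3. *The following two conditions hold.*

   **(R)** $\ker K\cap\ker L=\{0\}$.

   **(A)** *No nonempty union $J$ of classes satisfies $K\mathbb C^J\subset\mathbb C^J\subset\ker L$.*

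*Moreover, there is no continuous $G_0$ for which (1) is exactly observable in a time $t_0<\tau_*/p$.*

Condition (R) says that no outgoing wave is completely absorbed without being measured. Condition (A) says that from every class a chain of reflections leads to a measured wave. It resembles the accessibility condition in structural controllability [10], although here $K$ and $L$ are fixed rather than generic.

**Corollary 3.1.** *Under the standing assumptions, the least $p$ for which some $W_C$ and $G_0$ make (1) exactly observable in finite time is $\max\{1,\dim\ker K\}$. If $K$ is invertible and irreducible, then every output with $L\ne0$ can be made exactly observable by damping.*

*Proof.* Condition (R) forces $p\ge\dim\ker K$. For $p=\max\{1,\dim\ker K\}$, almost every $L$ is injective on $\ker K$ and has no zero column. Such an $L$ satisfies (R) and (A), and every $L$ arises from some $W_C$. Under the hypotheses of the second statement, (R) and (A) are immediate. ∎

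Applying the generation criterion to $-A$, we see that $K$ is invertible exactly when $A$ generates a group. So one sensor suffices whenever the boundary condition conserves energy. In comparison, for constant $\mathcal H$, $K=I$ and $G_0=0$, the kernel of $A$ has dimension $n$, and $n$ sensors are needed.

Our second result shows that the damping need not be finely tuned. We define the *attenuation vector* $\gamma(G_0)\in\mathbb R^n$ by

$$
\gamma_j(G_0)=-\int_0^1\frac{\operatorname{Re}\Gamma_{jj}(\zeta)}{|\lambda_j(\zeta)|}\,d\zeta .
$$

**Theorem 3.2.** *In addition to the standing assumptions, suppose that the speeds are pairwise different almost everywhere and that (R) and (A) hold.*

1. *There are a finite union $\Sigma$ of hyperplanes in $\mathbb R^n$ and a $c_0>0$ with the following property. Among the continuous $G_0$ with $\operatorname{dist}(\gamma(G_0),\Sigma)>c_0$, those for which (1) is exactly observable in time $\tau_*$ form an open and dense set in the supremum norm. The same holds among the Hermitian $G_0$.*
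2. *Let $\mathcal H$ be constant. Among the constant Hermitian matrices $-\kappa I\le G_0\le0$, those for which (1) is not exactly observable in time $\tau_*$ have relative Lebesgue measure $O(1/\kappa)$ as $\kappa\to\infty$.*

In the following example a definite amount of dissipation is necessary.

**Example 3.1.** Let $n=3$, $P_1=I$ and $\mathcal H=\operatorname{diag}(1/\tau_j)$, with rationally independent $\tau_j$. With indices modulo $3$, we take

$$
(\mathcal Hx)_j(1,t)=(\mathcal Hx)_{j-1}(0,t),\qquad y(t)=\sum_{j=1}^3(\mathcal Hx)_j(0,t).
$$

Put $r_0=-(\gamma_1+\gamma_2+\gamma_3)/\tau_*$, and choose $m_j>0$ with $m_j/m_{j-1}=e^{-\gamma_j-r_0\tau_j}$.

Exact observability in finite time requires that one $m_j$ exceeds the sum of the other two. For diagonal $G_0$ this is also sufficient. In particular, no $G_0$ with $\sup_\zeta\|\operatorname{Re}G_0(\zeta)\|\le1/6$ works, and hence no skew-adjoint $G_0$ works. These claims are proved in Section V. □

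Finally we consider a finite connected network of $N$ strings with lengths $\ell_k$ and displacement $\eta$, where

$$
\eta_{tt}+2\kappa a_k\eta_t=\eta_{\xi\xi}\quad\text{on the $k$-th string},\qquad y(t)=\eta_\xi(o,t). \tag{3}
$$

At interior vertices $\eta$ is continuous, and its derivatives into the adjacent strings add up to zero. Each vertex of degree one is clamped or free, and $o$ is a clamped one. The squared norm of a state is $\int(|\eta_t|^2+|\eta_\xi|^2)\,d\xi$.

Let $\Lambda=-d^2/d\xi^2$ with these vertex conditions, and let $\mu_1>0$ be its smallest eigenvalue. Here $\tau_*=2\sum_k\ell_k$.

**Theorem 3.3.**

1. *Let the network be a tree, with its strings numbered in depth-first order starting from $o$. If $0<a_1<\dots<a_N$ and $0<\kappa<\sqrt{\mu_1}/a_N$, then (3) is exactly observable in every time $t_0>\tau_*$.*
2. *Let the network be arbitrary, and suppose that $\phi'(o)\ne0$ for every eigenfunction $\phi$ of $\Lambda$. Let $a\in(0,\infty)^N$ lie outside a certain finite union of hyperplanes. Then there is a $\kappa_0$ such that, for all but countably many $\kappa>\kappa_0$, the system (3) is exactly observable in every time $t_0>\tau_*$.*

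*The system (3) is never exactly observable in a time $t_0<\tau_*$.*

The hypothesis of part 2 holds for a residual set of lengths if the network has no loop, that is, no cycle attached to the rest at a single vertex whose other vertices all have degree two. Indeed, $\phi'(o)=0$ forces $\phi$ to vanish at the neighbour of $o$, and by [11, Theorem 3.6] generically no eigenfunction vanishes at an interior vertex.

## IV. Proof of Theorem 3.1

We first justify the normal form.

**Lemma 4.1.** *The matrix $S$ can be chosen such that $\mathcal H=S^*S$ and (2) holds. These properties persist if $S$ is replaced by $US$ with a constant block diagonal unitary matrix $U$.*

*Proof.* The matrix $B=S^{-*}\mathcal HS^{-1}$ is positive definite and $C^1$. It commutes with $\Delta$, since $B\Delta=S^{-*}\mathcal HP_1\mathcal HS^{-1}$ is Hermitian. Replacing $S$ by $B^{1/2}S$, we obtain $\mathcal H=S^*S$ and $\Delta=SP_1S^*$. Then

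$$
\partial_tv=\Delta\partial_\zeta v+\big(SP_1(S^*)'+\Gamma\big)v .
$$

Differentiating $\Delta=SP_1S^*$ shows that $SP_1(S^*)'=\frac12\Delta'+Q$ with $Q^*=-Q$.

Let $U$ solve $(U^*)'=-\Delta^{-1}Q_{\rm bd}U^*$ with $U(0)=I$. This matrix is block diagonal, unitary and $C^1$. Replacing $S$ by $US$ turns $Q$ into

$$
UQU^*+U\Delta(U^*)'=UQ_{\rm od}U^*=:M^0 .
$$

The last assertion is clear. ∎

Next we compare (1) with a difference equation. Functions of time are extended by zero to $\mathbb R$. We put

$$
(\Theta w)_j(t)=w_j(t-\tau_j),\qquad \mathcal F=\prod_{j=1}^nL^2(0,\tau_j).
$$

Given a matrix $D$ and $f\in L^2(0,\infty;\mathbb C^n)$, the equation

$$
w=\Theta DKw+f \tag{4}
$$

has exactly one solution vanishing for $t<0$, namely the locally finite sum $w=\sum_{k\ge0}(\Theta DK)^kf$. We define the bounded operator $\mathcal O_{t_0}f=(Lw)|_{(0,t_0)}$.

The next lemma uses the principle that coupling between different speeds has a compact effect, see [12], [13].

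**Lemma 4.2.** *The output of (1) is admissible, and $\Psi_{t_0}$ depends continuously on $G_0$. There are an isomorphism $F:X\to\mathcal F$ and an invertible block diagonal matrix $D$, both determined by $M_{\rm bd}$, such that*

$$
\Psi_{t_0}=\mathcal O_{t_0}F+\mathcal K,\qquad \mathcal K\text{ compact}.
$$

*We have $\mathcal K=0$ if $M_{\rm od}=0$. If $M_{\rm bd}$ is fixed and $M_{\rm od}$ is a polynomial in a complex parameter, then $\mathcal K$ is entire in that parameter. If $M_{\rm bd}$ is diagonal, then*

$$
D=\operatorname{diag}(d_j),\qquad d_j=\exp\int_0^1\frac{M_{jj}}{|\lambda_j|}\,d\zeta . \tag{5}
$$

*Proof.* Let $\theta_j(\zeta)$ be the travel time of $v_j$ from $\zeta$ to its outgoing end, so that $\theta_j'=1/\lambda_j$. Let $E$ be the block diagonal solution of $E'=E\Delta^{-1}M_{\rm bd}$ in which each block equals the identity at its outgoing end. The values of the blocks at their incoming ends form $D$, which gives (5). By (2),

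$$
\partial_t(Ev)-\Delta\partial_\zeta(Ev)=EM_{\rm od}v .
$$

For $x_0\in\mathbf D(A)$, the function $v$ is locally $H^1$ in $(\zeta,t)$. Integration along the characteristics gives $w=\Theta DKw+Fx_0+h$, where

$$
(Fx_0)_j(\theta_j(\zeta))=(ESx_0)_j(\zeta),\qquad
h_j(t)=\int_{\{\theta_j<t\}}(EM_{\rm od}v)_j\big(\zeta,t-\theta_j(\zeta)\big)\frac{d\zeta}{|\lambda_j(\zeta)|}.
$$

The map $x_0\mapsto h$ is bounded from $X$ to $L^2(0,t_0;\mathbb C^n)$. This gives admissibility and the formula for $\Psi_{t_0}$, with $\mathcal Kx_0=\mathcal O_{t_0}h$. The statements on continuous and holomorphic dependence follow from these formulas and the Dyson–Phillips series for $T(t)$.

It remains to show that $x_0\mapsto h$ is compact. Each $h_j$ is a sum of terms

$$
g(t)=\int_0^1m(\zeta)\tilde v(\zeta,t)\,d\zeta,\qquad \tilde v(\zeta,t)=(\chi v_k)(\zeta,t-\theta_j(\zeta)).
$$

Here $k$ is not in the class of $j$, $m$ is bounded, and $\chi$ is the indicator function of positive times.

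By the Cauchy–Schwarz inequality, the operator $x_0\mapsto g$ depends continuously on its kernel $m(\zeta)\chi(t-\theta_j(\zeta))$ in the norm $\sup_t\|\cdot\|_{L^2(0,1)}$. The open set $\Omega=\{\zeta\in(0,1):\lambda_j\ne\lambda_k\}$ has full measure, and $\theta_j$ is bi-Lipschitz. By approximation we may therefore assume that $m\in C_c^1(\Omega)$, and that $\chi$ is smooth and vanishes near $(-\infty,0]$.

Then (2) gives

$$
\partial_\zeta\tilde v=(\lambda_k^{-1}-\lambda_j^{-1})\,\partial_t\tilde v+\tilde g,\qquad \|\tilde g\|_{L^2((0,1)\times(0,t_0))}\le c\|x_0\| .
$$

With $\tilde m=m/(\lambda_k^{-1}-\lambda_j^{-1})\in C_c^1(\Omega)$, an integration by parts yields

$$
g'=-\int_0^1(\tilde m'\tilde v+\tilde m\tilde g)\,d\zeta .
$$

So $x_0\mapsto g$ is bounded into $H^1(0,t_0)$, and hence compact into $L^2(0,t_0)$. ∎

**Lemma 4.3.** *If $pt_0<\tau_*$, then $\mathcal F\cap\ker\mathcal O_{t_0}$ is infinite-dimensional.*

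*Proof.* Let $Q_m=\{\alpha\cdot\tau:\alpha\in\mathbb N_0^n,\ \sum_j\alpha_j\le m\}$. For some integer $l$, the function $\mathcal O_{t_0}f$ is a combination, with constant matrix coefficients, of the shifts of $f$ by the elements of $Q_l$. Since $\#Q_m\le(m+1)^n$ does not grow exponentially, there is an $m$ with $pt_0\,\#Q_{m+l}<\tau_*\,\#Q_m$.

The step functions

$$
n_1(t)=\sum_j\#\big((t+Q_m)\cap(0,\tau_j)\big),\qquad n_2(t)=p\,\#\big((t+Q_{m+l})\cap(0,t_0)\big)
$$

have the integrals $\tau_*\#Q_m$ and $pt_0\#Q_{m+l}$ over $\mathbb R$. Thus $n_1>n_2$ on some open interval $I$. We shrink $I$ so that the intervals $I+\sigma$, $\sigma\in Q_{m+l}$, are disjoint and avoid the points $0,t_0,\tau_1,\dots,\tau_n$.

For $\varphi\in L^2(I)$ consider

$$
f=\sum_{\sigma\in Q_m}\varphi(\cdot-\sigma)\,b_\sigma\in\mathcal F,
$$

where $b_\sigma\in\mathbb C^n$ and $(b_\sigma)_j=0$ unless $I+\sigma\subset(0,\tau_j)$. There are $n_1$ free coefficients. The equation $\mathcal O_{t_0}f=0$ follows from $n_2$ homogeneous linear conditions on them, which do not depend on $\varphi$. We fix a nonzero solution and let $\varphi$ vary. ∎

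We turn to sufficient conditions. In Section VI the two waves on a string will share their attenuation, so we allow the indices to be grouped. Let $\pi:\{1,\dots,n\}\to\{1,\dots,N\}$ be onto, and let $\ell\in(0,\infty)^N$ satisfy $\tau_j=\ell_{\pi(j)}$. Outside Section VI we use $N=n$ and $\pi=\mathrm{id}$. We define

$$
Z(z)=\operatorname{diag}(z_{\pi(j)}),\qquad V=\{z\in\mathbb C^N:\ w=Z(z)Kw\text{ and }Lw=0\text{ for some }w\ne0\}.
$$

The set $V$ is algebraic. Let $V^\times$ consist of its points without zero coordinates, and write $\log|z|=(\log|z_k|)_k$.

**Lemma 4.4.** *Assume (R), and let $D=Z(d)$ be invertible. Suppose that*

$$
\log|z|\ne\log|d|-r\ell\qquad\text{for all }z\in V^\times\text{ and }r\in\mathbb R. \tag{6}
$$

*Then $\mathcal O_{\tau_*}$ is bounded below on $\mathcal F$.*

*Proof.* Let $f\in\mathcal F$, let $w$ solve (4), and put $y=Lw$. Note that $w_j=f_j$ on $(0,\tau_j)$.

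*Step 1: the output on $(0,\tau_*)$ controls the whole output.* This is the Cayley–Hamilton argument of [6]. The entries of $I-\Theta DK$ commute, so

$$
\det(I-\Theta DK)\,y=L\operatorname{adj}(I-\Theta DK)f .
$$

The $j$-th column of the adjugate contains only shifts by at most $\tau_*-\tau_j$. Hence the right-hand side vanishes for $t>\tau_*$. For these $t$, the value $y(t)$ is a fixed finite linear combination of values $y(t-\sigma)$ with $\sigma\ge\min_j\tau_j$. For sufficiently large $\omega>0$ we have $e^{-\omega t}w\in L^2(\mathbb R)$ by (4), and it follows that

$$
\|e^{-\omega t}y\|_{L^2(\mathbb R)}\le2\|y\|_{L^2(0,\tau_*)} . \tag{7}
$$

*Step 2: a backward estimate.* By (R), we have $|w(t)|\le c\,|DKw(t)|+c\,|y(t)|$. Moreover, $(DKw)_j(t)=w_j(t+\tau_j)$ for $t>0$. Choose $\rho>0$ with $ce^{-\rho\min_j\tau_j}\le\frac12$. Multiplying by $e^{\rho t}$ and taking norms, we obtain for all $t_1\ge\tau_*$

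$$
\|f\|\le\|e^{\rho t}w\|_{L^2(0,t_1)}\le\|e^{\rho t}w\|_{L^2(t_1,t_1+\tau_*)}+2c\,\|e^{\rho t}y\|_{L^2(0,t_1)} . \tag{8}
$$

*Step 3: a left inverse.* Fix $R>\max\{\omega,\rho\}$. Let $\mathcal W$ be the commutative Banach algebra of Laurent series $\sum_{\alpha\in\mathbb Z^N}c_\alpha z^\alpha$ with finite norm $\sum_\alpha|c_\alpha|e^{R|\alpha\cdot\ell|}$.

A character of $\mathcal W$ is the evaluation at a point $z$ with nonzero coordinates and $\alpha\cdot\log|z|\le R|\alpha\cdot\ell|$ for all $\alpha\in\mathbb Z^N$. By homogeneity and density this holds for all $\alpha\in\mathbb R^N$. Thus $\log|z|\in\mathbb R\ell$.

By (6), the matrix $\begin{bmatrix}I-Z(z)DK\\L\end{bmatrix}$ is injective at each such $z$. Its $n\times n$ minors therefore lie in no common maximal ideal, so they generate $\mathcal W$. Cramer's rule now gives matrices $B_1,B_2$ over $\mathcal W$ with

$$
B_1(I-Z(z)DK)+B_2L=I .
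$$

We replace $z^\alpha$ by the shift by $\alpha\cdot\ell$. In this way $\mathcal W$ acts boundedly on $e^{rt}L^2(\mathbb R)$ for $|r|\le R$, and $Z(z)$ becomes $\Theta$. Taking $r=\omega$, we find $w=B_1f+B_2y$. Taking $r=-R$, we find $\|e^{Rt}B_1f\|\le c_1\|f\|$. Together with (7) and (8), this gives

$$
\|f\|\le c_1e^{-(R-\rho)t_1}\|f\|+c(t_1)\|y\|_{L^2(0,\tau_*)} .
$$

Since $c_1$ does not depend on $t_1$, the claim follows by taking $t_1$ large. ∎

Condition (6) asks that a line, whose position is set by the damping, misses the set $\log|V^\times|$. The next two lemmas show that this can be arranged. The first uses the elimination idea behind Bergman's logarithmic limit sets [14].

**Lemma 4.5.** *Suppose that $V^\times$ lies in an algebraic set of dimension at most $N-2$. Then there are a finite union $\Sigma$ of linear hyperplanes in $\mathbb R^N$ and a $c_0>0$ such that (6) holds whenever $\operatorname{dist}(\log|d|,\Sigma)>c_0$.*

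*Proof.* We may assume $V^\times\ne\emptyset$. For each $k$, the projection of $V^\times$ that omits $z_k$ is not Zariski dense in $\mathbb C^{N-1}$. So there is a nonzero polynomial $q_k$, not involving $z_k$, which vanishes on $V^\times$.

Let $z\in V^\times$. Since $q_k(z)=0$, the two terms of $q_k(z)$ with the largest moduli have comparable moduli, uniformly in $z$. Hence

$$
\big|\alpha^k\cdot\log|z|\big|\le c,
$$

where $\alpha^k\neq0$ is a difference of two exponents of $q_k$. The $k$-th coordinate of $\alpha^k$ is zero.

Choose $k$ such that the $k$-th coordinate of $\alpha^1$ is nonzero. Then $\alpha^1$ and $\alpha^k$ span a plane, and this plane contains a unit vector $\nu\perp\ell$. Only finitely many pairs $(\alpha^1,\alpha^k)$ occur, and we fix one $\nu$ for each. Then $|\nu\cdot\log|z||\le c_0$, with $c_0$ independent of $z$.

Let $\Sigma$ be the union of the hyperplanes $\nu^\perp$. We have shown that $\operatorname{dist}(\log|z|,\Sigma)\le c_0$ on $V^\times$. Since $\Sigma+\mathbb R\ell=\Sigma$, the claim follows. ∎

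**Lemma 4.6.** *Let $N=n$ and $\pi=\mathrm{id}$. Suppose that no nonempty set $J\subset\{1,\dots,n\}$ satisfies $K\mathbb C^J\subset\mathbb C^J\subset\ker L$. Then $V^\times$ lies in an algebraic set of dimension at most $n-2$.*

*Proof.* Let $z\in V^\times$, let $w$ be a corresponding vector, and let $J$ be the support of $w$. Since $w_j=z_j(Kw)_j$ and $z_j\neq0$, the vector $Kw$ has the same support. Thus $w$ belongs to

$$
Y_J=\{w\in\mathbb C^J:\ Kw\in\mathbb C^J,\ Lw=0\}.
$$

By assumption, $\dim Y_J\le\#J-1$. For $j\in J$, the coordinate $z_j=w_j/(Kw)_j$ depends only on the line through $w$. So $z$ lies in the image of a rational map on $\mathbb P(Y_J)\times\mathbb C^{n-\#J}$, and this variety has dimension at most $n-2$. There are only finitely many $J$. ∎

The last lemma deals with the compact remainder.

**Lemma 4.7.** *Suppose that the operator $\mathcal O_{\tau_*}$ belonging to $G_0$ is bounded below on $\mathcal F$. Then there are arbitrarily small continuous Hermitian $G_1$ such that (1), with $G_0+G_1$ in place of $G_0$, is exactly observable in time $\tau_*$.*

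*Proof.* Write $M_{\rm od}=M_1+iM_2$ with Hermitian $M_1,M_2$, and put

$$
G_1(\varepsilon)=S^{-1}(\varepsilon^2M_1-\varepsilon M_2)S^{-*},\qquad\varepsilon\in\mathbb C .
$$

This perturbation leaves $M_{\rm bd}$ unchanged, and for $\varepsilon=i$ it cancels $M_{\rm od}$. By Lemma 4.2 and Proposition 2.1(2), the perturbed system is exactly observable in time $\tau_*$ for all $\varepsilon$ outside a discrete set. We take such an $\varepsilon$ real and small. ∎

*Proof of Theorem 3.1.* The bound on $t_0$ follows from Lemmas 4.2 and 4.3 and Proposition 2.1(1). The implication 2 ⇒ 1 is trivial.

1 ⇒ 3. If $0\ne b\in\ker K\cap\ker L$, take $f=\varphi b$ with $\varphi\in L^2(0,\min_j\tau_j)$. Then $w=f$ solves (4), and $Lw=0$.

If $J$ violates (A), take any $f\in\mathcal F$ with values in $\mathbb C^J$. Since $D$ is block diagonal, $w$ has values in $\mathbb C^J$, and again $Lw=0$.

In both cases $\mathcal F\cap\ker\mathcal O_{t_0}$ is infinite-dimensional for every $G_0$ and $t_0$. Lemma 4.2 and Proposition 2.1(1) then exclude exact observability.

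3 ⇒ 2. We first arrange the hypothesis of Lemma 4.6. Replacing $S$ by $US$, with a constant block diagonal unitary $U$, replaces $K$ and $L$ by $UKU^*$ and $LU^*$. These matrices $U$ form a connected real analytic manifold.

Fix a nonempty set $J$. The matrices $U$ for which $U^*\mathbb C^J$ is $K$-invariant and contained in $\ker L$ form an analytic subset. This subset is proper. Otherwise the span of all the spaces $U^*\mathbb C^J$ would have the same two properties. That span is $\mathbb C^{\bar J}$, where $\bar J$ is the union of the classes meeting $J$, and this contradicts (A). Finitely many proper analytic subsets cannot cover the manifold, so a suitable $U$ exists.

Now take $\Gamma=-\operatorname{diag}(a_j)$ with constants $a_j>0$. Then $G_0=S^{-1}\Gamma S^{-*}$ is Hermitian and negative definite, and $M_{\rm bd}$ is diagonal. By (5), the vector $\log|d|$ differs from $-(a_j\tau_j)_j$ by a fixed vector.

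The positive orthant contains points arbitrarily far from any finite union of hyperplanes. By Lemmas 4.6, 4.5 and 4.4, we can therefore choose the $a_j$ such that $\mathcal O_{\tau_*}$ is bounded below on $\mathcal F$.

If $\mathcal H$ is constant, then $G_0$ is constant and $M_{\rm od}=0$, so $\Psi_{\tau_*}=\mathcal O_{\tau_*}F$ is bounded below. Otherwise we apply Lemma 4.7, with $G_1$ so small that $G_0+G_1$ is still negative definite. ∎

## V. Proof of Theorem 3.2

Here all classes are singletons. Hence $M_{\rm bd}$ is diagonal for every $G_0$, and (A) is the hypothesis of Lemma 4.6.

*Proof of Theorem 3.2.* By (2) and (5), the vector $\log|d|+\gamma(G_0)$ does not depend on $G_0$. Take $\Sigma$ from Lemma 4.5, and enlarge $c_0$ by the length of this vector. By Lemma 4.4, $\mathcal O_{\tau_*}$ is bounded below on $\mathcal F$ whenever $\operatorname{dist}(\gamma(G_0),\Sigma)>c_0$. In part 1, density now follows from Lemma 4.7 and openness from Lemma 4.2.

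For part 2, note that $G_0\mapsto\Gamma$ is a linear bijection of the Hermitian matrices, and that $\gamma_j=-\tau_j\Gamma_{jj}$. The matrices with $\operatorname{dist}(\gamma,\Sigma)\le c_0$ thus lie in finitely many slabs of fixed width. These occupy a fraction $O(1/\kappa)$ of the set $\{-\kappa I\le G_0\le0\}$.

Outside the slabs, fix $\Gamma_{\rm bd}$ and $\Gamma_{\rm od}$. By Lemma 4.2 and Proposition 2.1(2), the system with $\Gamma_{\rm bd}+\varepsilon\Gamma_{\rm od}$ is exactly observable in time $\tau_*$ for all but countably many $\varepsilon$. The exceptional set of matrices is closed, and hence measurable. By polar coordinates in $\Gamma_{\rm od}$ and Fubini's theorem, its part outside the slabs has measure zero. ∎

*Proof of the claims in Example 3.1.* Here $|d_j|=e^{-\gamma_j}$, and $K$ is invertible. In terms of $b=\mathcal H^{1/2}w$, the equations defining $V$ are

$$
b_j=z_jb_{j-1},\qquad b_1+b_2+b_3=0 .
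$$

If $z\in V^\times$ and $|z_j|=e^{-\gamma_j-r\tau_j}$, then $z_1z_2z_3=1$ forces $r=r_0$. So the $|b_j|$ are proportional to the $m_j$. If one $m_j$ exceeds the sum of the others, the $b_j$ cannot add up to zero, and (6) holds. For diagonal $G_0$, Lemmas 4.2 and 4.4 give exact observability.

Otherwise the $m_j$ are the sides of a possibly degenerate triangle. Let $s_k=s_0+2\pi ik/\tau_*$ be the solutions of $d_1d_2d_3e^{-s\tau_*}=1$. Define $b^k$ by $b^k_1=m_1$ and $b_j^k=d_je^{-s_k\tau_j}b^k_{j-1}$, so that $|b_j^k|=m_j$. By Kronecker's theorem, the arguments of $b_2^k/b_1^k$ and $b_3^k/b_2^k$ accumulate at every point of the two-torus. Hence $b_1^k+b_2^k+b_3^k\to0$ along a sequence $k\to\infty$.

For $t>0$, the functions $e^{s_kt}\mathcal H^{-1/2}b^k$ solve (4) with data $f^k\in\mathcal F$. These data have constant norm and tend weakly to zero, while $\mathcal O_{t_0}f^k\to0$ along our sequence. By Lemma 4.2 and Proposition 2.1(1), the system is not exactly observable in finite time.

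Finally, $\sup_\zeta\|\operatorname{Re}G_0\|\le1/6$ gives $|\gamma_j|\le1/6$ and $|r_0\tau_j|\le1/2$. All ratios $m_i/m_j$ are then at most $e^{2/3}<2$, so the triangle inequalities hold. ∎

## VI. Proof of Theorem 3.3

We first write (3) in the form (1). On the $k$-th string put $\xi=\ell_k\zeta$ and

$$
x=\ell_k\begin{bmatrix}\eta_t\\\eta_\xi\end{bmatrix},\quad \mathcal H=\ell_k^{-1}I,\quad P_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad G_0=\begin{bmatrix}-2\kappa a_k\ell_k&0\\0&0\end{bmatrix}.
$$

Continuity and clamping are imposed on $\eta_t$. The states of (3) are those $x\in X$ for which $\eta_\xi$ is the derivative of a continuous function vanishing at the clamped vertices. They form a closed invariant subspace $X_0$ of finite codimension.

The waves $v_{k,\pm}=\sqrt{\ell_k/2}\,(\eta_t\pm\eta_\xi)$ have speeds $\pm1/\ell_k$. The matrix $M$ couples only these two waves, and its four entries on the $k$-th string equal $-\kappa a_k$. Let $\pi$ assign to each wave its string. Then $M_{\rm bd}$ is diagonal, and

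$$
D=Z(d),\qquad d_k=e^{-\kappa a_k\ell_k}.
$$

At an end of the $k$-th string we call $\eta_t$ the *velocity*, and the derivative $\partial\eta$ into the string the *force*. The outgoing and incoming values at this end are $\sqrt{\ell_k/2}\,(\eta_t\pm\partial\eta)$. Hence

$$
\ell_k^{-1}\big(|\text{outgoing value}|^2-|\text{incoming value}|^2\big)=2\operatorname{Re}(\overline{\eta_t}\,\partial\eta). \tag{9}
$$

At each vertex these quantities add up to zero. So the $2N$ independent vertex conditions take the form $u=Kw$ with an invertible $K$. In particular, the standing assumptions and (R) hold.

The last assertion of Theorem 3.3 now follows from Lemmas 4.2 and 4.3 and Proposition 2.1(1), since $X_0$ has finite codimension.

An eigenvector of $A$ in $X_0\cap\ker C$ corresponds to a solution $\eta=e^{st}\phi$ with

$$
0\ne\phi\in\mathbf D(\Lambda),\qquad(\Lambda+2\kappa sa+s^2)\phi=0,\qquad\phi'(o)=0 . \tag{10}
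$$

Here $a$ denotes the function equal to $a_k$ on the $k$-th string. Since $\mu_1>0$, we have $s\ne0$. We apply Lemmas 4.2 and 4.4, and Proposition 2.1(3) on $X_0$. In both parts of the theorem it then suffices to verify (6) and to exclude (10).

*Proof of part 1.* We treat two cases together.

- **Case (i):** (6) fails. Then there is a $w\neq0$ with $u=Kw$, $w=Z(z)u$ and $Lw=0$, where $|z_k|=e^{-(\kappa a_k+r)\ell_k}$.
- **Case (ii):** (10) has a solution.

In either case we obtain velocities and forces at all ends, and they satisfy the vertex conditions. If both vanish at one end of a string, then the solution vanishes on that string. In case (i) this holds because $z_k\ne0$, and in case (ii) by uniqueness for ordinary differential equations. In particular, the solution vanishes on the string at $o$.

Among the strings on which it does not vanish, choose one with the fewest strings between it and $o$. Let $b$ be its end towards $o$. The solution vanishes on the preceding string, so the velocity at $b$ is zero. The force of the chosen string at $b$ is therefore nonzero. By the balance of forces, the solution is nonzero on a second string leading from $b$ away from $o$.

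Let $\mathcal T_1$ and $\mathcal T_2$ be the subtrees formed by these two strings and their descendants. Put

$$
I_i=\big[\min_{\mathcal T_i}a,\ \max_{\mathcal T_i}a\big],\qquad i=1,2 .
$$

In depth-first order the strings of each $\mathcal T_i$ carry consecutive numbers. Hence $I_1\cap I_2=\emptyset$.

In case (i) we add (9) over all ends of strings in $\mathcal T_i$ and obtain

$$
\sum_{k\in\mathcal T_i}\ell_k^{-1}(|z_k|^2-1)\big(|u_{k,+}|^2+|u_{k,-}|^2\big)=0 .
$$

So $\kappa a_k+r$ is neither positive throughout $\mathcal T_i$ nor negative throughout $\mathcal T_i$. This gives $-r/\kappa\in I_1\cap I_2$, a contradiction.

In case (ii) we have $\phi(b)=0$, and integration by parts gives

$$
\int_{\mathcal T_i}|\phi'|^2+2\kappa s\int_{\mathcal T_i}a|\phi|^2+s^2\int_{\mathcal T_i}|\phi|^2=0 .
$$

The extension of $\phi|_{\mathcal T_i}$ by zero lies in the form domain of $\Lambda$, so the first integral is at least $\mu_1\int_{\mathcal T_i}|\phi|^2$. Since $\kappa^2a_N^2<\mu_1$, the number $s$ is not real. Taking imaginary parts gives $-\operatorname{Re}s/\kappa\in I_1\cap I_2$, again a contradiction. ∎

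For part 2 we need two lemmas. In both we assume that $\phi'(o)\ne0$ for every eigenfunction $\phi$ of $\Lambda$.

**Lemma 6.1.** *The set $V$ has dimension at most $N-2$.*

*Proof.* The polynomial $q_0(z)=\det(I-Z(z)K)$ vanishes on $V$, and $q_0(0)=1$. If the claim fails, then $V$ contains the zero set of a nonconstant factor $q$ of $q_0$.

The polynomial $q_0$ has degree two in each variable and contains the term $\det K\prod_kz_k^2$. So its total degree equals the sum of its partial degrees. All these degrees are additive under products, and the total degree never exceeds the sum of the partial degrees. Thus equality also holds for $q$. This means that $q$ contains a nonconstant monomial divisible by all its other monomials.

Since also $q(0)\ne0$, the exponential sum $q(e^{-s\ell_1},\dots,e^{-s\ell_N})$ has at least two different exponents with nonzero coefficients. By Hadamard's factorization theorem it has infinitely many zeros.

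Take a zero $s\ne0$, and a vector $w$ belonging to the point $(e^{-s\ell_k})_k\in V$. Then $v_j(\zeta)=e^{s\theta_j(\zeta)}w_j$ is an eigenvector of the undamped system with zero output. Its velocity component, divided by $s$, is an eigenfunction $\phi$ of $\Lambda$ with $\phi'(o)=0$. This is a contradiction. ∎

**Lemma 6.2.** *For fixed $a\in(0,\infty)^N$, the problem (10) has a solution for only countably many $\kappa$.*

*Proof.* Let $\mathcal B$ be the set of $\beta\in\mathbb C$ for which $\Lambda+\beta a$ has an eigenfunction with $\phi'(o)=0$. We first show that $\mathcal B$ is countable.

Fix $R>0$. The self-adjoint operator $\Lambda$ has $O(\sqrt\mu)$ eigenvalues below $\mu$, so its spectrum has arbitrarily long gaps. Hence there are arbitrarily large circles around $0$ whose distance from the spectrum exceeds $R\max a$.

For such a circle and $|\beta|<R$, let $P(\beta)$ be the Riesz projection of $\Lambda+\beta a$ for the enclosed eigenvalues. Its rank $m$ is finite and constant. By the resolvent formula, the operators $(\Lambda+\beta a)^lP(\beta):L^2\to\mathbf D(\Lambda)$ are holomorphic in $\beta$. With a basis $\phi_1,\dots,\phi_m$ of the range of $P(0)$, consider

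$$
\delta(\beta)=\det\Big[\big((\Lambda+\beta a)^{l-1}P(\beta)\phi_i\big)'(o)\Big]_{l,i=1}^m .
$$

The finite-dimensional Hautus test gives $\delta(0)\ne0$, so $\delta$ has at most countably many zeros. If $\delta(\beta)\ne0$, then the Kalman rank condition holds on the range of $P(\beta)$. This range then contains no eigenfunction with $\phi'(o)=0$. Using countably many circles and values of $R$, we conclude that $\mathcal B$ is countable.

If (10) holds, then $\beta=2\kappa s$ lies in $\mathcal B$, and $-s^2$ is one of the countably many eigenvalues of $\Lambda+\beta a$. This leaves countably many values for $\kappa=\beta/(2s)$. ∎

*Proof of part 2.* By Lemma 6.1 we may apply Lemma 4.5. Suppose that $(a_k\ell_k)_k\notin\Sigma$, which excludes finitely many hyperplanes of vectors $a$. The distance of $\log|d|=-\kappa(a_k\ell_k)_k$ from $\Sigma$ is then a positive multiple of $\kappa$. So (6) holds for all large $\kappa$. Lemma 6.2 excludes (10) for all but countably many of them. ∎

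## VII. Conclusions and remarks

Under the standing assumptions, the system (1) can be made exactly observable by internal damping if and only if (R) and (A) hold. With the best damping, the number of measurements needed is $\max\{1,\dim\ker K\}$. It depends only on the number of wave directions that the boundary absorbs completely, and not on the arithmetic of the travel times.

Several questions remain open. Arbitrarily small damping suffices for trees of strings but not in Example 3.1, and we have no general criterion separating the two cases. For nonconstant $\mathcal H$ our damping depends on $\zeta$, and we do not know whether a constant one always exists. Speeds that agree on a set of positive measure without being identical are not covered. Finally, we have not estimated the observability constant, so the best strength of the damping remains to be determined.
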